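# Randomized Integral Concurrent Learning: Exact Parameter Convergence under Hölder Disturbances of Exponent above One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral concurrent learning gives exponential tracking and parameter convergence when the recorded data are finitely exciting and the plant is undisturbed. A disturbance biases the recorded data. This note removes the bias for fully actuated, linearly parameterized plants by integrating against a random probing signal. Suppose that the state is measured exactly, the regressor is continuously differentiable, and no nontrivial combination of its columns depends on time alone. Then both errors tend to zero almost surely, at a prescribed exponential rate, under every bounded exogenous disturbance with Hölder exponent $\alpha>1/2$. No excitation hypothesis, state derivative, or known bound on the uncertainty is used. The probing frequency and feedback gain are unbounded, but the input is bounded if the regressor and reference satisfy time-uniform bounds. Under these bounds, no controller with bounded input achieves the same result for $\alpha\le1/2$. For known $\alpha>1/2$ and small exogenous sensor noise of known size $\delta$, a probe of finite frequency gives an error of order $\delta^{(2\alpha-1)/(2\alpha+2)}$. This order is optimal for a fixed learning time and bounded signals.

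**Index Terms.** Adaptive control, parameter estimation, disturbance rejection, randomized algorithms

## I. Introduction

Concurrent learning [2] reuses stored data, so that parameter estimates can converge without persistent excitation. Parikh, Kamalapurkar and Dixon [1] introduced integral concurrent learning (ICL), which needs no state derivatives. Their main result, [1, Theorem 2], concerns the plant $\dot x=Y(x,t)\theta+u$. It gives exponential decay of the tracking and parameter errors, provided that the integrated regressors recorded along the closed-loop trajectory reach full rank.

Later work has weakened this hypothesis and accelerated the convergence. For undisturbed plants, regulation without any excitation condition is obtained in [3], [4]. The hybrid estimator of [5] converges in finite time under finite excitation, and has a bounded error under sensor noise. A persistent disturbance is harder to handle, because it corrupts the stored data, and the usual conclusion is then ultimate boundedness, e.g., [6].

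The closest results that go further are due to Glushchenko and Lastochkin. Their composite law [7] achieves asymptotic convergence for disturbed robots. It requires a differentiable disturbance that is uncorrelated with the reference regressor, and excitation over an infinite horizon. The estimators of [8] converge exponentially to an arbitrarily small neighborhood of the true parameters, again under independence conditions.

In this note, exponential convergence to zero is established for the plant of [1] with an unknown, nonvanishing disturbance, using data from one finite interval. The disturbance must be a bounded, exogenous function of time with Hölder exponent above $1/2$. It may be perfectly correlated with the reference. With exact measurements and a continuously differentiable regressor, every parameter direction is recovered exactly, except those whose effect on the plant is itself a function of time (Theorem 2). The excitation hypothesis of [1] is replaced by linear independence of the columns of $Y$. Small sensor noise is treated in Theorem 3. Under time-uniform bounds on the regressor and reference, Theorem 4 shows that controllers with bounded signals can improve neither the threshold $1/2$ nor, in a fixed learning time, the noise exponent.

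Several ingredients are borrowed. Random inputs were used against arbitrary noise in discrete-time regression by Goldenshluger and Polyak [9] and by Granichin [10], where consistency is reached as the number of samples grows. The gain of half an order from randomization goes back to Bakhvalov [11]. Integration against test functions is Shinbrot's method [12], and extracting a Jacobian by fast probing is the idea of signal injection [13]. The feedback combines a funnel [14] with an exponentially growing gain [15], and no novelty is claimed for tracking alone. The lower bound uses Le Cam's two-point method [16] and hat-function expansions of Hölder functions [17]. The contributions are exact closed-loop identification with bounded input and the matching limits.

## II. Control Objective

Consider the system
$$\dot x=Y(x,t)\theta+u+d(t),\qquad y=x+\nu(t),\tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^n$ and measurement $y$. The regressor $Y:\mathbb R^n\times[0,\infty)\to\mathbb R^{n\times m}$ is known and locally Lipschitz, and $\theta\in\mathbb R^m$ is unknown. The disturbance $d$ is continuous, with unknown $\bar d\triangleq\sup|d|<\infty$. The noise $\nu$ is measurable, with $|\nu|\le\delta$ for a known $\delta\in[0,1]$. Both signals are *exogenous*: they are fixed functions of time that do not depend on the random choices of the controller. The setting of [1] is $d=\nu=0$.

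Here $|\cdot|$ is the Euclidean or induced norm. Write $\alpha=q+\beta$, with $q\ge0$ an integer and $\beta\in(0,1]$. Then $\|d\|_\alpha$ denotes the sum of the supremum norms of $d,\dots,d^{(q)}$ and the $\beta$-Hölder constant of $d^{(q)}$.

Given a known $C^1$ reference $x_d$ and an estimate $\hat\theta$, the objective is to drive
$$e\triangleq x-x_d,\qquad\tilde\theta\triangleq\theta-\hat\theta,\qquad\eta\triangleq[e^T\ \tilde\theta^T]^T$$
to zero.

**Assumption 1.** If $Y(x,t)v=0$ for all $(x,t)$, then $v=0$.

This is necessary for identifying $\theta$, and it follows from the finite excitation assumption of [1].

Let $\Omega$ be the largest open subset of $\mathbb R^n\times(0,\infty)$ on which $Y$ is $C^1$. Put $D_0Y\triangleq Y$, $D_lY\triangleq\partial Y/\partial x_l$, and
$$\mathcal N\triangleq\{v\in\mathbb R^m:\ (D_lY)v=0\text{ on }\Omega\text{ for }l=1,\dots,n\}.\tag{2}$$
For a $C^1$ regressor, $v\in\mathcal N$ means that $Y(x,t)v$ depends only on $t$. Note that $\mathcal N=\{0\}$ implies Assumption 1. Let the columns of $S$ and $Z$ be orthonormal bases of $\mathcal N^\perp$ and $\mathcal N$, respectively. Terms involving an empty basis are omitted.

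### A. Recording windows

Select $N\le m$ triples $(\bar x_i,t_i,l_i)$ and set $\bar A_i\triangleq D_{l_i}Y(\bar x_i,t_i)$. An index is *ordinary* if $l_i=0$. It is *probed* if $l_i\ge1$, in which case $(\bar x_i,t_i)\in\Omega$ is required. Subscripts $O$ and $P$ denote vertical stacking over these two kinds of indices.

The triples are chosen so that $\bar A_PS$ and $\bar A_OZ$ have full column rank. By (2) and Assumption 1, any nonzero kernel can be reduced by adding one triple. Hence such a choice exists, with at most $\dim\mathcal N$ ordinary indices. By continuity, the $t_i$ can be taken distinct and positive, and there are $\mu,\underline\sigma>0$ such that
$$\max_i|A_i-\bar A_i|\le2\mu\ \Longrightarrow\ \sigma_{\min}(A_PS)\ge\underline\sigma,\quad\sigma_{\min}(A_OZ)\ge\underline\sigma.\tag{3}$$

Next, take $\epsilon>0$ and then $\Delta t>0$ small enough that:

- the windows $I_i\triangleq[t_i-\Delta t,t_i]$ are disjoint and lie in $[\Delta t,\infty)$;
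- $|x_d(t)-x_d(t_i)|\le\epsilon$ on $I_i$;
- the set $Q_i\triangleq\{x:|x-\bar x_i|\le3\epsilon\}\times I_i$ lies in $\Omega$ for probed $i$, and $|D_{l_i}Y-\bar A_i|\le\mu$ on $Q_i$ for all $i$.

Fix $T>\max_it_i$. Let $b$ be a $C^1$ function supported in $(0,T)$ that equals $\bar x_i-x_d(t_i)$ on $I_i$ and satisfies $|b|\le\max_i|\bar x_i-x_d(t_i)|$. All these choices depend only on $Y$ and $x_d$.

### B. History stack

Let $\psi$ be smooth, supported in $(0,1)$, orthogonal to affine functions, and normalized by $\int\psi^2=1$. Choose $\rho>0$ with $\rho\Delta t\max|\psi|\le\epsilon$.

A *burst* on an interval $J\subset I_i$ of length $L$ divides $J$ into $M$ cells of length $h=L/M$, with left endpoints $\tau_k$. It draws fresh independent uniform signs $s_k\in\{-1,1\}$ and defines, on $J$,
$$\omega(t)\triangleq\sum_{k=1}^Ms_k\psi\Big(\frac{t-\tau_k}h\Big),\qquad p\triangleq\rho h\,\omega\,\mathbf e_{l_i},\qquad\zeta\triangleq\frac{\omega}{\rho hL},\tag{4}$$
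where $\mathbf e_l$ is the $l$th coordinate vector. Outside the bursts, $p=0$. Thus $|p|\le\epsilon$ and $|\dot p|\le\rho\max|\dot\psi|$, however small $h$ is. The burst records
$$A\triangleq\int_J\zeta\,Y(y,t)\,dt,\qquad z\triangleq-\int_J(\dot\zeta y+\zeta u)\,dt.\tag{5}$$

A probed window is filled in one of two ways.

- If $\delta=0$, then for each $j\ge1$ a burst with $2^{j^2}$ cells occupies $[t_i-2^{1-j}\Delta t,\ t_i-2^{-j}\Delta t]$. The stored pair $(A_i,z_i)$ is the limit of (5) as $j\to\infty$. No knowledge of $\alpha$ is used.
- If $\delta>0$, one burst with $\lceil\delta^{-1/(1+\alpha)}\rceil$ cells occupies $I_i$, and (5) is stored. In this case $\alpha$ is known, and $\psi$ is also taken orthogonal to polynomials of degree at most $q$.

An ordinary window stores the ICL data of [1], normalized as
$$A_i\triangleq\frac1{\Delta t}\int_{I_i}Y(y,t)\,dt,\qquad z_i\triangleq\frac1{\Delta t}\Big(y(t_i)-y(t_i-\Delta t)-\int_{I_i}u\,dt\Big).\tag{6}$$

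### C. Update law and controller

With $^+$ denoting the pseudoinverse, define
$$\theta_P\triangleq S(A_PS)^+z_P,\qquad\theta^\circ\triangleq\theta_P+Z(A_OZ)^+(z_O-A_O\theta_P).\tag{7}$$
If a required limit does not exist, set $\theta^\circ=\hat\theta(0)$. The update law is
$$\dot{\hat\theta}=0\quad(t<T),\qquad\dot{\hat\theta}=\lambda(\theta^\circ-\hat\theta)\quad(t\ge T),\tag{8}$$
where $\lambda>0$ is the desired rate. In contrast to [1], the ordinary data are used only in the directions that probing cannot determine.

Let $x_r\triangleq x_d+b+p$. The controller is
$$u\triangleq\dot x_r-Y(y,t)\hat\theta-\kappa\,(y-x_r),\qquad\kappa\triangleq\frac{2\lambda g\ell}{1-\varphi|y-x_r|},\tag{9}$$
where
$$g\triangleq\min\{e^{\lambda t},1/\delta\},\qquad\ell\triangleq1+\max_{|v|\le1}|Y(y+v,t)|,$$
with $1/0=\infty$. The weight is $\varphi\triangleq\epsilon^{-1}\min\{t/\Delta t,1\}$ on $[0,T]$, and $\varphi\triangleq0$ afterwards. The function $\ell$ is locally Lipschitz in $(y,t)$. The error $r\triangleq x-x_r$ satisfies $r(0)=e(0)$ and
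$$\dot r=w-\kappa(r+\nu),\qquad w\triangleq Y(x,t)\theta-Y(y,t)\hat\theta+d.\tag{10}$$
The deliberate deviation $x_r-x_d$ vanishes after $T$ and is bounded by
$$\varrho\triangleq\epsilon+\max_i|\bar x_i-x_d(t_i)|.$$

## III. Stability Analysis

Solutions are understood in the Carathéodory sense, and statements about derivatives and inputs hold almost everywhere. The letter $C$ denotes constants that may change between occurrences. The next assumption is used only where it is cited.

**Assumption 2.** The signals $x_d$ and $\dot x_d$ are bounded, and $Y$ is bounded and Lipschitz on $K\times[0,\infty)$ for every compact $K\subset\mathbb R^n$.

**Theorem 1.** *Let Assumption 1 hold. There are constants $\delta_0>0$, $R$ and $\bar v<1$, depending only on the design and on bounds for $|\theta|$, $|x(0)|$, $|\hat\theta(0)|$ and $\bar d$, with the following property. For every $\delta\in[0,\delta_0]$ and every choice of signs, the closed loop (1), (8), (9) has a unique solution on $[0,\infty)$. On $[0,T]$,*
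$$|x|+|\dot x|+|u|\le R,\qquad\varphi|y-x_r|\le\bar v,$$
*and $(x(t),t),(y(t),t)\in Q_i$ for $t\in I_i$.*

*Proof.* On the relatively open set $\{(t,r):t\in[0,T],\ \varphi|r|<1-\delta/\epsilon\}$, the right side of (10) is measurable in $t$, locally bounded, and locally Lipschitz in $r$. For $\delta<\epsilon$, there is therefore a unique maximal solution in this set.

Let $\chi=0$ if $\delta=0$ and $\chi=1$ otherwise, so that $g\delta\le\chi$. Suppose that $|w|\le B\ell$ for a constant $B$, and let $V\triangleq g|r|$. Since $\dot g\le\lambda g$, $g\ell\ge1$ and $\kappa\ge2\lambda g\ell$, whenever $V>\chi$,
$$\dot V\le\lambda V+g\ell B-\kappa(V-\chi)\le g\ell\,(B+2\lambda\chi-\lambda V).$$
Thus, on any initial interval of existence on which $|w|\le B\ell$,
$$g|r|\le\max\{|e(0)|,\ B/\lambda+2\chi\}.\tag{11}$$

On $[0,T]$ one may take $B=|\theta|+|\hat\theta(0)|+\bar d$, because $|\nu|\le1$. Let $\bar V$ be the resulting right side of (11) with $\chi=1$. Put $B_1\triangleq(\bar V/\Delta t+B)/\epsilon$ and $V_1\triangleq\varphi|r|-\delta/\epsilon$. Then
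$$V_1\le\varphi|r+\nu|\le V_1+2\delta/\epsilon,$$
so $\kappa\ge2\lambda\ell/(1-V_1)$. Whenever $V_1>0$,
$$\dot V_1\le\dot\varphi|r|+\varphi B\ell-\kappa V_1\le\ell\Big(B_1-\frac{2\lambda V_1}{1-V_1}\Big).$$
As $V_1(0)\le0$, it follows that $V_1\le v_*\triangleq B_1/(B_1+2\lambda)<1$.

Take $\delta_0=\epsilon(1-v_*)/4$ and $\bar v=(1+v_*)/2$. The solution then stays in a compact subset of its domain and reaches $T$. The bounds on $u$ and $\dot x$ follow from (9) and (1).

On $I_i$ one has $\varphi=1/\epsilon$, so $x$ and $y$ are within $\epsilon$ of $x_r$. Since $|x_r-\bar x_i|\le2\epsilon$ there, the inclusions in $Q_i$ follow. After $T$, $\varphi=0$ and $\hat\theta$ is bounded, so (11) with a larger $B$ excludes finite escape. ∎

The following lemma describes what a burst records.

**Lemma 1.** *Consider a burst in $I_i$ during which $(x,t),(y,t)\in Q_i$ and $|\dot x|\le R$. Let $o_h$ bound the essential oscillation of $\dot x-\dot p$ on each cell, and let $\varpi$ be the modulus of continuity on $Q_i$ of the full derivative $DY$. Then*
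$$\Big|A-\frac1M\sum_kD_{l_i}Y(x(\tau_k),\tau_k)\Big|\le C\Big(o_h+\varpi\big((1+R)h\big)+\frac\delta h\Big),\tag{12}$$
$$|z-A\theta-\Xi|\le C|\theta|\frac\delta h,\qquad\Xi\triangleq\int_J(\zeta d-\dot\zeta\nu)\,dt.\tag{13}$$
*If $\psi$ is orthogonal to polynomials of degree at most $q$, then*
$$\mathbb E|\Xi|^2\le\frac CL\big(\|d\|_\alpha^2h^{2\alpha-1}+\delta^2h^{-3}\big).\tag{14}$$
*The constants do not depend on $h$, $L$, $\delta$ or the signs. When $\delta=0$, (13) and (14) need no hypothesis on $x$.*

*Proof.* On cell $k$, the derivative of $Y(x(t),t)$ is $DY(x,t)[\dot x,1]$. Replace $DY$ by its value at $\tau_k$, and replace $\dot x-\dot p$ by a constant. Integration then gives
$$Y(x(t),t)=\text{(affine function of }t)+\rho h\,\omega(t)\,D_{l_i}Y(x(\tau_k),\tau_k)+E_k(t),$$
where $|E_k|\le Ch\big(o_h+\varpi((1+R)h)\big)$.

Multiply by $\zeta$ and integrate. The affine term vanishes, the integral of $\rho h\omega\zeta$ over a cell is $1/M$, and $\int_J|\zeta|\le1/(\rho h)$. Together with $|Y(y,t)-Y(x,t)|\le C\delta$, this proves (12).

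Since $\zeta$ vanishes at the ends of $J$, integration by parts gives $z=\int_J\zeta Y(x,t)\theta\,dt+\Xi$, which proves (13).

Finally, $\Xi=\sum_ks_k\Xi_k$, where the vectors $\Xi_k$ are nonrandom because $d$ and $\nu$ are exogenous. Subtracting from $d$ its Taylor polynomial of degree $q$ on each cell gives
$$|\Xi_k|\le\frac{C}{hL}\big(\|d\|_\alpha h^{1+\alpha}+\delta\big).$$
By independence, $\mathbb E|\Xi|^2=\sum_k|\Xi_k|^2$. The sum has $L/h$ terms, which yields (14). ∎

**Theorem 2.** *Let Assumption 1 hold, let $\delta=0$, and let $\|d\|_\alpha<\infty$ for some $\alpha>1/2$. Put $c_0\triangleq\sqrt{\dim\mathcal N}/\underline\sigma$ and $C_0\triangleq1+\lambda^{-1}+e^{\lambda T}$. For all $\theta$, $x(0)$ and $\hat\theta(0)$, almost surely,*
$$\theta^\circ-\theta\in\mathcal N,\qquad|\theta^\circ-\theta|\le c_0\bar d,\tag{15}$$
$$|e(t)|+|\hat\theta(t)-\theta^\circ|\le C_0\big(|\eta(0)|+(1+c_0)\bar d+\varrho\big)e^{-\lambda t},\quad\forall t\ge0.\tag{16}$$
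*In particular, if $\mathcal N=\{0\}$ or $d=0$, then $\theta^\circ=\theta$ and*
$$|\eta(t)|\le C_0\big(|\eta(0)|+\bar d+\varrho\big)e^{-\lambda t},\quad\forall t\ge0.\tag{17}$$
*If Assumption 2 also holds, then $u$ is bounded on $[0,\infty)$.*

*Proof.* Decreasing $\alpha$ if necessary, assume that $\alpha\in(1/2,1]$. By Theorem 1, Lemma 1 applies to every burst.

Fix a probed index $i$. By (10), the function $\dot x-\dot p=\dot x_d+\dot b+\dot r$ is continuous on $[0,T]$. Hence $o_h\to0$ along the bursts in $I_i$, and (12) gives
$$A_i=D_{l_i}Y(x(t_i),t_i).$$
In particular, $|A_i-\bar A_i|\le\mu$ and $A_iZ=0$. By (14), the errors $\Xi^{(j)}$ of these bursts satisfy
$$\mathbb E\sum_{j\ge1}|\Xi^{(j)}|^2\le C\|d\|_\alpha^2\sum_{j\ge1}2^{\,j-(2\alpha-1)j^2}<\infty.$$
Thus $\Xi^{(j)}\to0$ almost surely. By (13), the limit $z_i$ exists and equals $A_i\theta$.

For an ordinary index, (6) gives $|A_i-\bar A_i|\le\mu$ and $z_i=A_i\theta+d_i$, where $d_i$ is the mean of $d$ over $I_i$. By (3) and (7),
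$$\theta_P=SS^T\theta,\qquad\theta^\circ-\theta=Z(A_OZ)^+d_O.$$
Since $|d_O|\le\sqrt{\dim\mathcal N}\,\bar d$, this proves (15).

By (8), $\hat\theta$ stays on the segment from $\hat\theta(0)$ to $\theta^\circ$, and
$$|\hat\theta(t)-\theta^\circ|\le(|\tilde\theta(0)|+c_0\bar d)e^{\lambda(T-t)}.$$
Because $w=Y\tilde\theta+d$, inequality (11) holds for all $t$ with $B=|\tilde\theta(0)|+(1+c_0)\bar d$. Therefore
$$|e(t)|\le(|e(0)|+B/\lambda)e^{-\lambda t}+\varrho e^{\lambda(T-t)}.$$
Adding the last two estimates proves (16), and (17) follows.

After $T$, $\kappa|r|=2\lambda\ell\,g|r|$. Under Assumption 2, this and the other terms of (9) are bounded. ∎

**Remark 1.** If $Y$ is $C^1$ and is real analytic in $x$, then $\varrho$ can be made arbitrarily small. Indeed, the product of nonzero maximal minors of $\bar A_PS$ and $\bar A_OZ$ is a nonzero analytic function of $(\bar x_1,\dots,\bar x_N)$. It is therefore nonzero at points arbitrarily close to $(x_d(t_1),\dots,x_d(t_N))$. Moving the points does not change $C_0$.

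**Remark 2.** The growing gain serves only to remove $d$ from the tracking error. With $g\equiv1$, the proofs of Theorem 1 and (15) are unchanged. If also $d=\nu=0$, then $V=e^{\lambda t}|r|$ satisfies $\dot V\le\ell(e^{\lambda T}|\tilde\theta(0)|-\lambda V)$, so $\eta$ still decays at rate $\lambda$.

In Theorem 2, the cells accumulate at the times $t_i$. This can be avoided when the information recurs along the reference.

**Corollary 1.** *In the setting of Theorem 2, let $\mathcal N=\{0\}$, let $Y$ and $x_d$ be $T$-periodic in $t$, and suppose that the design has $\bar x_i=x_d(t_i)$ for all $i$. Modify it as follows:*

- *set $\varphi\equiv0$, and initialize $\theta^\circ=\hat\theta(0)$;*
- *in round $j=0,1,\dots$, fill each window $I_i+jT$ with one burst of $2^{j^2}$ cells;*
- *at time $(j+1)T$, reset $\theta^\circ$ to that round's $A_P^+z_P$ if $\sigma_{\min}(A_P)\ge\underline\sigma$.*

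*Then, almost surely, $u$ and $e^{\lambda t}\eta(t)$ are bounded.*

*Proof.* Again take $\alpha\le1$, and let $\Xi^{(j)}$ stack the errors of round $j$. By (14), $\sum_je^{4\lambda jT}\mathbb E|\Xi^{(j)}|^2<\infty$. Almost surely, therefore, the resets satisfy $|\theta^\circ-\theta|=O(e^{-2\lambda jT})$, and $\hat\theta$ is bounded. By (11), $e^{\lambda t}r$ is bounded, and so are $x$, $u$, $\dot x$ and $\dot r$.

In round $j$, the function $\dot r-d=Y\tilde\theta-2\lambda\ell e^{\lambda t}r$ thus has Lipschitz constant $O(e^{\lambda jT})$. The cells have length $2^{-j^2}\Delta t$, so $o_h\to0$. For large $j$, the trajectory lies in the time translates of the $Q_i$ during the windows. By (12) and (3), the rank test then succeeds in every sufficiently late round.

Hence $\theta^\circ-\theta=O(e^{-2\lambda t})$, and (8) gives $\tilde\theta=O(e^{-\lambda t})$. Finally, $|e-r|=|p|=O(2^{-j^2})$ in round $j$. ∎

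For the analysis of sensor noise, define
$$\gamma\triangleq\frac{2\alpha-1}{2\alpha+2}.$$

**Theorem 3.** *Let $\mathcal N=\{0\}$, $\alpha>1/2$ and $\|d\|_\alpha\le H$. There are $C,\delta_1>0$, depending only on the design, $H$, and bounds for $|\theta|$, $|x(0)|$ and $|\hat\theta(0)|$, such that for all $\delta\in(0,\delta_1]$ and $t\ge0$,*
$$\big(\mathbb E|\theta^\circ-\theta|^2\big)^{1/2}\le C\delta^\gamma,\qquad\big(\mathbb E|\eta(t)|^2\big)^{1/2}\le C\big(e^{-\lambda t}+\delta^\gamma\big).\tag{18}$$

*Proof.* Here $L=\Delta t$ and $h$ is of order $\delta^{1/(1+\alpha)}$. Thus $h\to0$ and $\delta/h\to0$ as $\delta\to0$.

By (10), $\dot r-d$ is a function of $(x,y,r+\nu,t)$. On the compact set given by Theorem 1, this function is Lipschitz, uniformly in $\delta$. The signals $x$ and $r$ are uniformly Lipschitz on $[0,T]$, and $d$ is $1/2$-Hölder. The oscillation of $\dot r$ on a cell is therefore at most $C(h+\delta+h^{1/2})$. Since $\dot x_d$ is uniformly continuous on $[0,T]$ and $\dot b=0$ on the windows, $o_h\to0$ uniformly in $d$, $\nu$ and the signs.

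For small $\delta$, (12) thus gives $|A_i-\bar A_i|\le2\mu$ for every choice of signs. By (3), (13) and (14),
$$\big(\mathbb E|\theta^\circ-\theta|^2\big)^{1/2}\le C\big(h^{\alpha-1/2}+\delta h^{-3/2}+\delta h^{-1}\big)\le C\delta^\gamma.$$

Applying (11) with $B=2|\theta|+|\hat\theta(0)|+|\theta^\circ-\theta|+\bar d$ gives
$$|r(t)|\le C(1+|\theta^\circ-\theta|)\max\{e^{-\lambda t},\delta\}.$$
The second bound in (18) now follows from (8), $|e-r|\le\varrho e^{\lambda(T-t)}$ and $\delta\le\delta^\gamma$. ∎

## IV. Performance Limits

Assumption 2 is in force throughout this section. A *controller* now means any measurable rule that generates $u$ and $\hat\theta$ causally from $y$ and a random seed. The closed loop is required to have at most one solution on each interval $[0,t]$, depending measurably on the data. Memory, gain and bandwidth are unrestricted.

Three features of Theorem 2 are explained by one observation. Let $\delta=0$. A solution with bounded $x$ and $u$ for the data $(\theta,0)$ is also a solution for $(\theta+v,d_v)$, where
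$$d_v(t)\triangleq-Y(x(t),t)v,\qquad\|d_v\|_1\le C|v|.$$
If $d_v$ does not depend on the seed, it is an admissible Lipschitz disturbance, and for $v\ne0$ the estimate cannot converge correctly in both cases. This has the following consequences for controllers with bounded signals that must handle all bounded Lipschitz disturbances.

1. For a $C^1$ regressor, exact convergence requires $\mathcal N=\{0\}$. For $v\in\mathcal N$, the function $d_v$ does not depend on the trajectory at all.
2. Randomization is necessary, since a deterministic controller has no seed.
3. The term $\varrho$, which is absent from the bound in [1], cannot be deleted from (17). Without it, $\eta(0)=0$ and $d=0$ would force $x=x_d$ almost surely.

The limits on randomized controllers need a disturbance whose law hides even the perturbations that are generated by feedback.

For $j,k\ge0$, let $h_j\triangleq2^{-j}$, and let $\Lambda_{jk}$ be the hat function with support $[kh_j,(k+2)h_j]$ and value $1$ at the midpoint. Let $\xi_*$ and $\xi_{jk}$ be independent random vectors with density $\Pi(z)=\prod_l\cos^2(\pi z_l/2)$ on $[-1,1]^n$. Define
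$$W(s)\triangleq\xi_*+\sum_{j,k\ge0}h_j^{1/2}\xi_{jk}\Lambda_{jk}(s),\qquad s\in\mathbb R.\tag{19}$$
Level $j$ is bounded by $Ch_j^{1/2}$ and has Lipschitz constant at most $Ch_j^{-1/2}$. Summing $\min\{h_j^{1/2},h_j^{-1/2}|s-s'|\}$ over $j$ shows that $\|W\|_{1/2}\le C$ for every realization.

**Lemma 2.** *Let $G:[0,t]\to\mathbb R^n$ be a random function such that $G(0)$ is nonrandom and $G(s)$ is a measurable function of $W|_{[0,s]}$. Suppose that every realization of $G$ is bounded by $a$ and is $a$-Lipschitz. Then the laws of $W+G$ and $W$ on $[0,t]$ have total variation distance at most $Ca\sqrt{1+t}$.*

*Proof.* The idea is to absorb $G$ into the coefficients of (19), with each coefficient shifted by an amount that is determined before its hat function starts.

*Causal expansion.* Let $f=G-G(0)$, extended to $\mathbb R$ by constants, and set
$$P_jf\triangleq\sum_{k\ge0}\big(2f(kh_j)-f((k-1)h_j)\big)\Lambda_{jk}.$$
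Then $|P_jf-f|\le Cah_j$. With $P_{-1}f=0$, write
$$P_jf-P_{j-1}f=\sum_{k\ge0}h_j^{1/2}c_{jk}\Lambda_{jk}.$$
At level zero, $|c_{0k}|\le3a$. For $j\ge1$, put
$$\nabla_{jk}\triangleq f(kh_j)-2f((k-1)h_j)+f((k-2)h_j).$$
Evaluation at the node $(k+1)h_j$ gives
$$h_j^{1/2}c_{jk}=\begin{cases}2\nabla_{jk}+\nabla_{j,k-1},&k\text{ odd},\\ \nabla_{jk}+\nabla_{j,k-1}+\tfrac12\nabla_{j,k-2},&k\text{ even}.\end{cases}$$
At every level, therefore, $c_{jk}$ depends only on $W|_{[0,kh_j]}$.

*Energy of the shifts.* Let $F_j$ be the step function obtained by averaging $\dot f$ over the dyadic cells of length $h_j$. Put $\Delta_0=F_0$ and $\Delta_i=F_i-F_{i-1}$. These functions are orthogonal in $L^2(\mathbb R)$, and $\sum_i\|\Delta_i\|_{L^2}^2\le a^2t$. Since $\Delta_i$ is constant on cells of length $h_i$, for $i\le j$,
$$\|\Delta_i-\Delta_i(\cdot-h_j)\|_{L^2}^2\le4\cdot2^{i-j}\|\Delta_i\|_{L^2}^2.$$
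Consequently,
$$\Big(\sum_k\frac{|\nabla_{jk}|^2}{h_j}\Big)^{1/2}=\|F_j-F_j(\cdot-h_j)\|_{L^2}\le2\sum_{i\le j}2^{(i-j)/2}\|\Delta_i\|_{L^2}.$$
Young's convolution inequality now gives, for every realization,
$$|G(0)|^2+\sum_{j\ge0}\ \sum_{k:\,kh_j<t}|c_{jk}|^2\le\mathcal E\triangleq Ca^2(1+t).\tag{20}$$

*Change of variables.* Fix $j_0$ and condition on all levels above $j_0$. Only finitely many of the remaining variables affect $[0,t]$. List them as $X_1,X_2,\dots$, with $\xi_*$ first and the others in order of their starting times $kh_j$. Adding $G(0)+P_{j_0}f$ to $W$ replaces $X_i$ by $X_i'=X_i+c_i$, where $c_1=G(0)$.

A hat function vanishes up to and including its starting time, so $c_i$ is a function of $X_1,\dots,X_{i-1}$. Extend this function to all real arguments by clipping them to $[-1,1]$. The bound $\sum_i|c_i|^2\le\mathcal E$ then holds identically. The map $X\mapsto X'$ can be inverted recursively. Hence $c_i$ is also a function of $X_1',\dots,X_{i-1}'$, and given these variables, $X_i'$ has density $\Pi(\cdot-c_i)$.

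Since $\|c\cdot\nabla\sqrt\Pi\|_{L^2}^2=\pi^2|c|^2/4$, the Hellinger affinity of one shift satisfies
$$\int\sqrt{\Pi(z)\Pi(z-c)}\,dz=1-\tfrac12\big\|\sqrt\Pi-\sqrt{\Pi(\cdot-c)}\big\|_{L^2}^2\ge1-\frac{\pi^2}8|c|^2.$$
By induction on the number of variables, the affinity of $X$ and $X'$ is at least $1-\pi^2\mathcal E/8$. Indeed, $c_1$ is constant, the remaining shifts have budget $\mathcal E-|c_1|^2$ for each value of the first variable, and $(1-s)_+(1-s')_+\ge1-s-s'$ for $s,s'\ge0$.

Total variation distance is at most $\sqrt{2(1-\text{affinity})}$ [16, Lemma 2.3]. After removing the conditioning, the laws of $W+G(0)+P_{j_0}f$ and $W$ are therefore within $\frac\pi2\sqrt{\mathcal E}$.

Finally, let $j_0\to\infty$. The paths converge uniformly to $W+G$. Total variation distance on $C([0,t];\mathbb R^n)$ is a supremum over continuous test functions with values in $[0,1]$, so the bound passes to the limit. ∎

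**Theorem 4.** *Let Assumption 2 hold, and fix $x(0)$ and $\alpha,H,R>0$. Consider either of two cases:*

- *(a) $\alpha\le1/2$, $\delta=0$, and $\vartheta\triangleq1$;*
- *(b) $\alpha>1/2$, $\delta\in(0,1]$, and $\vartheta\triangleq\delta^\gamma$.*

*There is $c>0$, independent of $\delta$, such that for every controller and every $t>0$ there are $\theta$, $d$, $\nu$ with $|\theta|\le1$, $\|d\|_\alpha\le H$ and $|\nu|\le\delta$ for which*
$$\mathbb P\Big(|x|+|u|\le R\text{ on }[0,t]\ \text{ and }\ |\tilde\theta(t)|<\frac{c\,\vartheta}{\sqrt{1+t}}\Big)\le\frac23.\tag{21}$$
*The event is understood to include existence of the solution on $[0,t]$.*

*Proof.* Assume that $R\ge|x(0)|$, since otherwise the event is empty. Let $\sigma=c_1\vartheta$, with $c_1>0$ to be chosen. In case (a), take $d=\sigma W$ and $\nu=0$.

In case (b), let $h=\delta^{1/(1+\alpha)}$, so that $\vartheta=h^{\alpha-1/2}$. Take a smooth kernel $K$ supported in $[0,1]$, with $\int K=1$ and $\int sK(s)\,ds=0$. With $K_h=h^{-1}K(\cdot/h)$ and $\mathcal W(s)=\int_0^sW$, define
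$$d=\sigma K_h*W,\qquad\nu=\sigma(\mathcal W-K_h*\mathcal W).$$
The bound on $\|W\|_{1/2}$ gives $\|d\|_{1/2}\le C\sigma$ and $|d^{(k)}|\le C_k\sigma h^{1/2-k}$ for $k\ge1$. Interpolation for $d$, and a first-order Taylor expansion of $\mathcal W$ for $\nu$, yield
$$\|d\|_\alpha\le C\sigma h^{1/2-\alpha}=Cc_1,\qquad|\nu|\le C\sigma h^{3/2}=Cc_1\delta.$$
Also $\nu(0)=0$, because $\mathcal W$ is affine on $(-\infty,0]$.

In both cases, a small $c_1$ makes every realization of $(d,\nu)$ admissible. Both signals depend causally on $W$, and $d+\dot\nu=\sigma W$.

Let $\theta_0$ be any point of the unit ball in case (a), and let $\theta_0=0$ in case (b). In either case $Y(x,s)\theta_0=Y(y,s)\theta_0$, so
$$\dot y=Y(y,s)\theta_0+u+\sigma W+Y(x,s)(\theta-\theta_0),\qquad y(0)=x(0).\tag{22}$$
Choose $v$ with $|v|=2c\vartheta/\sqrt{1+t}$, where $c\le1/2$, and fix the seed. Let $\mathcal S$ be the set of continuous functions $U$ on $[0,t]$ for which the noise-free closed loop with parameter $\theta_0$ and disturbance $\sigma U$ reaches time $t$ with $|\hat\theta(t)-\theta_0|<|v|/2$. By (22) and uniqueness, the event in (21) for $\theta=\theta_0$ implies $W\in\mathcal S$.

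For $\theta=\theta_0+v$, let $\tau$ be the supremum of the times $s\le t$ such that the solution exists and satisfies $|x|+|u|\le R$ on $[0,s]$. Before $\tau$, the state is Lipschitz with a constant depending only on $Y$, $R$ and $H$, so it extends continuously to $\tau$. Set
$$G(s)\triangleq\sigma^{-1}Y\big(x(s\wedge\tau),s\wedge\tau\big)v.$$
By causality and Assumption 2, $G$ satisfies the hypotheses of Lemma 2 with $a=C|v|/\sigma$. The laws of $W+G$ and $W$ are therefore within $Cc/c_1$, which is at most $1/3$ for small $c$.

On the event in (21) for $\theta_0+v$, one has $\tau=t$ and $|\hat\theta(t)-\theta_0|>|v|/2$. By (22), this implies $W+G\notin\mathcal S$.

Let $\mathsf p(\theta)$ be the probability in (21), averaged over $W$. Averaging the preceding conclusions over the seed gives
$$\mathsf p(\theta_0)+\mathsf p(\theta_0+v)\le4/3.\tag{23}$$
Take $\theta_0=0$. One of the two terms is at most $2/3$, and Fubini's theorem provides a fixed realization of $W$ for which (21) holds. ∎

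By Theorems 1 and 3, the estimate $\theta^\circ$ attains the order $\delta^\gamma$ at time $T$, with signals bounded independently of $\delta$. Case (b) shows that this order is optimal. Case (a) completes the characterization of exact convergence, including the endpoint $\alpha=1/2$.

**Corollary 2.** *Let $Y$ be $C^1$, let Assumption 2 hold, and let $\delta=0$ and $\alpha\in(0,1]$. The following are equivalent.*

- *(i) There is a controller such that, for every $\theta$, $x(0)$ and $d$ with $\|d\|_\alpha<\infty$, almost surely $u$ is bounded and $\eta\to0$ exponentially.*
- *(ii) $\alpha>1/2$ and $\mathcal N=\{0\}$.*

*The bounds and the rate in (i) may depend on the data and on the seed.*

*Proof.* Theorem 2 shows that (ii) implies (i). The necessity of $\mathcal N=\{0\}$ was shown at the start of this section.

Suppose that (i) holds with $\alpha\le1/2$. Take $d=\sigma W$ as in case (a) with $H=1$, and draw $\theta$ uniformly from the unit ball. For some $R$, the bound $|x|+|u|\le R$ holds for all time with probability at least $3/4$. Since $\sqrt{1+t}\,\tilde\theta(t)\to0$ almost surely, the average of $\mathsf p$ over the ball has lower limit at least $3/4$ as $t\to\infty$.

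On the other hand, average (23) over $\theta_0$. Since $|v|\to0$, the average of $\mathsf p$ is at most $2/3+o(1)$. This is a contradiction. ∎

## V. Example

The system simulated in [1] has
$$Y=\begin{bmatrix}x_1^2&\sin x_2&0&0\\0&x_2\sin t&x_1&x_1x_2\end{bmatrix},\qquad x_d=10(1-e^{-0.1t})\begin{bmatrix}\sin2t\\0.4\cos3t\end{bmatrix},$$
and it satisfies Assumption 2. For any $v\ne0$, add the smooth bounded disturbance $d=-Y(x_d(t),t)v$. If the law of [1] starts from $e(0)=0$ and $\hat\theta(0)=\theta-v$, then the tracking error and all learning terms remain zero. The parameter error stays equal to $v$, however rich the history stack is.

For the present design, the relevant matrices are
$$D_1Y=\begin{bmatrix}2x_1&0&0&0\\0&0&1&x_2\end{bmatrix},\qquad D_2Y=\begin{bmatrix}0&\cos x_2&0&0\\0&\sin t&0&x_1\end{bmatrix}.$$
Take $(t_1,l_1)=(1/2,1)$, $(t_2,l_2)=(1,2)$ and $\bar x_i=x_d(t_i)$. Since $|x_{d,2}(1)|\le0.4$,
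$$|\det\bar A_P|=2\,\big|x_{d,1}(1/2)\,x_{d,1}(1)\cos x_{d,2}(1)\big|\ne0.$$
Thus $\mathcal N=\{0\}$, two probed windows suffice, and $b=0$. With exact measurements, (17) holds almost surely for any $T>1$ and arbitrarily small $\varrho$. It holds for the disturbance above, and for every other bounded exogenous disturbance with Hölder exponent above $1/2$.

## VI. Conclusion

Random probing allows an integral history stack to store exact parameter equations in spite of a persistent exogenous disturbance. For fully actuated plants with exact measurements, a $C^1$ regressor and time-uniform bounds, exponential convergence with bounded input against all disturbances of Hölder exponent $\alpha\le1$ is possible precisely when $\alpha>1/2$ and no parameter direction acts as a pure function of time. Exactness uses unbounded probing frequency. With small sensor noise, a finite frequency attains the optimal order of error for a fixed learning time. Disturbances that react to the probe, and plants that are not fully actuated, are not covered.
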